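\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\bvec}[1]{\boldsymbol{#1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\expect}[1]{\mathbb{E}[#1]}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{define}{Definition}[section]

\title{A Short Convergence Proof with Sharp Constants for Deterministic and Randomized Diffusion based Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of Mukhopadhyay and Chakraborty for the distributed sparse recovery algorithms DiFIGHT and MoDiFIGHT. We record the error as two numbers, one on the support of the target and one off it. Hard thresholding at worst adds the second number to the first, and both numbers are convex, so they pass through the averaging step. One chain of inequalities then covers both algorithms, and one induction gives the limiting bounds with or without random node selection. The same proof lowers the constants $\sqrt3$ and $3$ of the original theorems to $(1+\sqrt5)/2$ and $1+\sqrt2$. A network of two nodes shows that these values are best possible.
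\end{abstract}

\section{Introduction}
Consider $L$ nodes that seek a common $K$-sparse vector $\bvec{x}^\star\in\real^n$. Node $i$ knows only its own problem
\begin{align*}
\min_{\bvec{z}\in\real^n} f_i(\bvec{z})\quad\text{s.t.}\quad\norm{\bvec{z}}_0\le K,
\end{align*}
where $f_i$ might be the squared residual of a set of local linear measurements. The nodes cooperate by passing intermediate estimates to their neighbors.

Several methods for this task are built on iterative hard thresholding (IHT)~\cite{BD}. Patterson \emph{et al.}~\cite{PEK} distributed IHT over static and time-varying networks, Ravazzi \emph{et al.}~\cite{RFM} studied randomized consensus versions, and Zaki \emph{et al.}~\cite{ZMRC} analyzed a distributed hard thresholding pursuit. Mukhopadhyay and Chakraborty~\cite{MC} introduced DiFIGHT, in which a node thresholds an average of its neighbors' gradient steps, and MoDiFIGHT, in which each step is also thresholded before it is sent. Their main theorem bounds the errors by a linear recursion, with a constant $\sqrt3$ for DiFIGHT and $3$ for MoDiFIGHT, and deduces a bound on the limiting error. A companion theorem treats random node selection.\footnote{Our statements about~\cite{MC} refer to the arXiv text with the constants $\sqrt3$ and $3$, not to the journal text. An earlier arXiv version has the constants $2$ and $4$.}

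The constants come from the thresholding step. The familiar best approximation argument, found in~\cite{BD} and recently in Chen and Maleki~\cite[Lemma A.1]{CM}, is short, but it loses a factor $2$ per thresholding and so does not reach these theorems. Foucart~\cite{F} obtained $\sqrt3$, and~\cite{MC} adapts his argument to each of the two algorithms. Shen and Li~\cite{SL} found the sharp factor $(1+\sqrt5)/2$ for one thresholding, and Zhao and Luo~\cite{ZL} gave another proof of it. These three sharper arguments split the error along the support selected by the thresholding. That support varies from one node and one thresholding to the next, so the pieces are merged into a single norm each time.

Our aim is a simpler proof, obtained by splitting only along the support of $\bvec{x}^\star$, which is the same throughout the network. Specifically:
\begin{itemize}
\item We show, with one triangle inequality, that thresholding obeys a \emph{linear} bound on the two parts of the error, given by a fixed $2\times2$ matrix $\bvec{J}$.
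\item We deduce both theorems of~\cite{MC} in full, treating the two algorithms together. We use no quoted thresholding bound, no Perron--Frobenius theory and no connectivity assumption.
\item We identify the best constants as $\norm{\bvec{J}}_2=(1+\sqrt5)/2$ and $\norm{\bvec{J}^2}_2=1+\sqrt2$. The second is smaller than the value $(3+\sqrt5)/2$ obtained by applying the sharp bound of~\cite{SL,ZL} twice.
\end{itemize}

\section{Notation}
The superscript $t$ denotes transposition, $\bvec{1}$ is the all-ones vector, and $\preccurlyeq$ is entrywise inequality. For $S\subseteq\{1,\dots,n\}$, the vector $\bvec{z}_S\in\real^n$ agrees with $\bvec{z}$ on $S$ and is zero elsewhere. Hard thresholding is $H_K(\bvec{z})=\bvec{z}_S$, where $S$ maximizes $\norm{\bvec{z}_S}_2$ subject to $|S|\le K$; ties are broken by any fixed rule. We write $\nabla_{2K}f=H_{2K}(\nabla f)$. For a matrix, $\norm{\cdot}_2$ is the spectral norm and $\norm{\cdot}_\infty$ is the largest absolute row sum. A matrix is \emph{stable} if all its eigenvalues have modulus less than one.

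\section{Diffusion based Hard Thresholding}
\subsection{Deterministic strategies}
We recall the algorithms of~\cite{MC}. Let $\bvec{A}=(a_{ij})$ be a non-negative $L\times L$ matrix with $\bvec{A}^t\bvec{1}=\bvec{1}$, where $a_{ji}=0$ unless $j$ is $i$ or a neighbor of $i$. Given step sizes $\mu_j>0$ and fixed $K$-sparse initial estimates $\bvec{x}_j^0$, one iteration is
\begin{align}
\bvec{\psi}_j^{k+1}&=\bvec{x}_j^k-\mu_j\nabla f_j(\bvec{x}_j^k),\nonumber\\
\hat{\bvec{\psi}}_j^{k+1}&=\begin{cases}
\bvec{\psi}_j^{k+1},&\text{DiFIGHT},\\
H_K(\bvec{\psi}_j^{k+1}),&\text{MoDiFIGHT},
\end{cases}\nonumber\\
\bvec{x}_i^{k+1}&=H_K\Big(\sum_{j}a_{ji}\hat{\bvec{\psi}}_j^{k+1}\Big).\label{eq:update}
\end{align}
Every estimate is therefore $K$-sparse.\footnote{Sparse initial estimates are implicit in~\cite{MC}, whose proof bounds a union of three supports by $3K$. They are needed for~\eqref{eq:det} at $k=0$. Indeed, take $L=K=\mu_1=1$, $\bvec{x}^\star=\bvec{0}$, $\bvec{x}_1^0=\bvec{1}$ and $2f_1(\bvec{x})=\norm{\bvec{x}}_2^2+(\bvec{1}^t\bvec{x})^2$. Then $\omega_1=3$ and $b_1=0$, while the error goes from $\sqrt n$ to $n$. For a dense start, Theorem~\ref{thm:det} applies from the first iterate on.}

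\subsection{Randomized strategies}
At time $k$ a random group $G_k$ of nodes performs~\eqref{eq:update}, and the other nodes keep their estimates. We assume only that the groups $G_k$ are independent and identically distributed, with
\begin{align*}
\pi_i=\mathbb{P}(i\in G_k)>0,\qquad 1\le i\le L.
\end{align*}
This covers the strategies RP, RNP, RGP$_r$ and RGNP$_r$ of~\cite{MC}, which draw one node or $r$ nodes, with or without their neighbors.

\section{Theoretical result}
\subsection{Preliminaries and assumptions}
The hypothesis on the cost functions is that of~\cite{MC}, a variant of the stable restricted Hessian property of Bahmani \emph{et al.}~\cite{BRB}.

\begin{define}[Restricted Positive Definite Hessian]
A function $f\in C^2(\real^n)$ is $(\alpha_s,\beta_s)$-RPDH if
\begin{align*}
\alpha_s\norm{\bvec{v}}_2^2\le\bvec{v}^t\nabla^2f(\bvec{y})\bvec{v}\le\beta_s\norm{\bvec{v}}_2^2
\end{align*}
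whenever $\bvec{v}$ and $\bvec{y}$ are $s$-sparse.
\end{define}

Fix any $K$-sparse vector $\bvec{x}^\star$, with support $\Lambda$. We measure the error of $\bvec{z}\in\real^n$ by the pair $\bvec{e}(\bvec{z})=[p(\bvec{z}),\,q(\bvec{z})]^t$, where
\begin{align*}
p(\bvec{z})=\norm{\bvec{z}_\Lambda-\bvec{x}^\star}_2,\qquad
q(\bvec{z})=\max_{|S|\le K}\norm{\bvec{z}_{S\setminus\Lambda}}_2.
\end{align*}
Both $p$ and $q$ are convex, since norms of affine maps and their maxima are convex. By Pythagoras' theorem,
\begin{align}
\label{eq:pyth}
\norm{\bvec{e}(\bvec{z})}_2=\max_{|S|\le K}\norm{(\bvec{z}-\bvec{x}^\star)_{S\cup\Lambda}}_2,
\end{align}
which equals $\norm{\bvec{z}-\bvec{x}^\star}_2$ when $\bvec{z}$ is $K$-sparse. The next lemma is all that we need to know about thresholding.

\begin{lem}
\label{lem:threshold}
For every $\bvec{z}\in\real^n$,
\begin{align*}
\bvec{e}(H_K(\bvec{z}))\preccurlyeq\bvec{J}\bvec{e}(\bvec{z}),\qquad
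\bvec{J}=\begin{bmatrix}1&1\\0&1\end{bmatrix}.
\end{align*}
\end{lem}
\begin{proof}
Let $H_K(\bvec{z})=\bvec{z}_S$. Then $\norm{\bvec{z}_\Lambda}_2^2\le\norm{\bvec{z}_S}_2^2$, and cancelling the common entries gives $\norm{\bvec{z}_{\Lambda\setminus S}}_2\le\norm{\bvec{z}_{S\setminus\Lambda}}_2\le q(\bvec{z})$. Hence
\begin{align*}
p(\bvec{z}_S)=\norm{\bvec{z}_\Lambda-\bvec{x}^\star-\bvec{z}_{\Lambda\setminus S}}_2\le p(\bvec{z})+q(\bvec{z}).
\end{align*}
Setting entries to zero cannot increase $q$, so $q(\bvec{z}_S)\le q(\bvec{z})$.
\end{proof}

The gradient step is handled by the usual mean value argument, as in~\cite{BRB,MC}.

\begin{lem}
\label{lem:gradient}
Let $f$ be $(\alpha_{3K},\beta_{3K})$-RPDH, let $\mu>0$, and put $\omega=\max\{|1-\mu\alpha_{3K}|,\,|1-\mu\beta_{3K}|\}$. If $\bvec{x}$ is $K$-sparse and $\bvec{\psi}=\bvec{x}-\mu\nabla f(\bvec{x})$, then
\begin{align*}
\norm{\bvec{e}(\bvec{\psi})}_2\le\omega\norm{\bvec{x}-\bvec{x}^\star}_2+\mu\norm{\nabla_{2K}f(\bvec{x}^\star)}_2.
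\end{align*}
\end{lem}
\begin{proof}
With $\bvec{d}=\bvec{x}-\bvec{x}^\star$ and $\bvec{Q}=\int_0^1\nabla^2f(\bvec{x}^\star+\tau\bvec{d})\,d\tau$,
\begin{align*}
\bvec{\psi}-\bvec{x}^\star=(\bvec{I}-\mu\bvec{Q})\bvec{d}-\mu\nabla f(\bvec{x}^\star).
\end{align*}
Let $|S|\le K$. The set $U=S\cup\Lambda\cup\operatorname{supp}\bvec{x}$ has at most $3K$ elements and supports $\bvec{d}$ and every $\bvec{x}^\star+\tau\bvec{d}$. By RPDH, the symmetric $U\times U$ block of $\bvec{I}-\mu\bvec{Q}$ has its eigenvalues in $[-\omega,\omega]$. So the first term, restricted to $S\cup\Lambda\subseteq U$, has norm at most $\omega\norm{\bvec{d}}_2$. As $|S\cup\Lambda|\le2K$, the second term, so restricted, has norm at most $\mu\norm{\nabla_{2K}f(\bvec{x}^\star)}_2$. Now use~\eqref{eq:pyth}.
\end{proof}

\subsection{Notation used in the main results}
From now on each $f_i$ is $(\alpha_{i,3K},\beta_{i,3K})$-RPDH. The first three items below agree with~\cite{MC}.
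\begin{itemize}
\item The vectors $\bvec{h}^k,\bvec{b}\in\real^L$ have entries $h_i^k=\norm{\bvec{x}_i^k-\bvec{x}^\star}_2$ and $b_i=\norm{\nabla_{2K}f_i(\bvec{x}^\star)}_2$.
\item $\omega_i$ is the constant of Lemma~\ref{lem:gradient} for $f_i$ and $\mu_i$, that is,
\[
\omega_i=\Big|1-\mu_i\tfrac{\beta_{i,3K}+\alpha_{i,3K}}{2}\Big|+\mu_i\tfrac{\beta_{i,3K}-\alpha_{i,3K}}{2}.
\]
\item $\bvec{\Omega}$, $\bvec{M}$ and $\bvec{P}$ are the diagonal matrices with entries $\omega_i$, $\mu_i$ and $\pi_i$, respectively.
\item $m$ counts the thresholdings in one update: $m=1$ for DiFIGHT and $m=2$ for MoDiFIGHT.
\item $\gamma_m=\norm{\bvec{J}^m}_2$. Swapping the columns of $\bvec{J}^m$ gives the symmetric matrix $\left[\begin{smallmatrix}m&1\\1&0\end{smallmatrix}\right]$, so $\gamma_m$ is the positive root of $\gamma^2=m\gamma+1$:
\[
\gamma_1=\tfrac{1+\sqrt5}{2}<\sqrt3,\qquad\gamma_2=1+\sqrt2<3.
\]
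\end{itemize}

\subsection{Main results}
Taking $\alpha=\sqrt3$ for DiFIGHT and $\alpha=3$ for MoDiFIGHT in the following statements gives the two theorems of~\cite{MC}.

\subsubsection{Deterministic algorithms}
Here every node updates at every step.

\begin{thm}
\label{thm:det}
Let $\alpha\ge\gamma_m$. For all $k\ge0$,
\begin{align}
\label{eq:det}
\bvec{h}^{k+1}\preccurlyeq\alpha\bvec{A}^t\bvec{\Omega}\bvec{h}^k+\alpha\bvec{A}^t\bvec{M}\bvec{b}.
\end{align}
Suppose in addition that
\begin{align}
\label{eq:cond}
\max_i\sum_ja_{ji}\omega_j<1/\alpha\quad\text{or}\quad\max_j\omega_j<1/\alpha.
\end{align}
Then $\alpha\bvec{A}^t\bvec{\Omega}$ is stable, $\{\bvec{h}^k\}$ has a limit point, and each of its limit points $\bvec{h}$ satisfies
\begin{align}
\label{eq:limit}
\bvec{h}\preccurlyeq\alpha(\bvec{I}-\alpha\bvec{A}^t\bvec{\Omega})^{-1}\bvec{A}^t\bvec{M}\bvec{b}.
\end{align}
\end{thm}
\begin{proof}
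See Appendix~\ref{app:det}.
\end{proof}

\subsubsection{Randomized algorithms}
Under random selection the same limiting bound holds in the mean.

\begin{thm}
\label{thm:rand}
Let $\alpha\ge\gamma_m$. For all $k\ge0$,
\begin{align}
\expect{\bvec{h}^{k+1}}\preccurlyeq{}&(\bvec{I}-\bvec{P}+\alpha\bvec{P}\bvec{A}^t\bvec{\Omega})\expect{\bvec{h}^k}\nonumber\\
&+\alpha\bvec{P}\bvec{A}^t\bvec{M}\bvec{b}.\label{eq:rand}
\end{align}
Under~\eqref{eq:cond}, $\{\expect{\bvec{h}^k}\}$ has a limit point, and each of its limit points satisfies~\eqref{eq:limit}. If moreover $\nabla f_j(\bvec{x}^\star)=\bvec{0}$ for all $j$, then $\bvec{x}_i^k\to\bvec{x}^\star$ almost surely for every $i$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:rand}.
\end{proof}

\section{Discussion}
Nothing in this section is needed for the proofs.

\subsection{Sharpness of the constants}
Neither~\eqref{eq:det} nor~\eqref{eq:limit} holds in general with $0<\alpha<\gamma_m$. To see this, let $n=L=2$, $K=1$, $\gamma=\gamma_m$ and $\bvec{x}^\star=[\gamma,0]^t$. For $i=1,2$ take $a_{1i}=1/\gamma$, $a_{2i}=1-1/\gamma$, $\mu_i=1$ and $f_i(\bvec{x})=\frac12\norm{\bvec{x}-\bvec{z}_i}_2^2$, where
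\begin{align*}
\bvec{z}_1=\bvec{x}^\star,\qquad\bvec{z}_2=\frac{[m-1,\ s]^t}{1-1/\gamma},\qquad s>1.
\end{align*}
Then $\bvec{\Omega}=\bvec{0}$, $\bvec{\psi}_j^{k+1}=\bvec{z}_j$ and $b_j=\norm{\bvec{z}_j-\bvec{x}^\star}_2$. For either algorithm the sum in~\eqref{eq:update} is $[1,s]^t$, so $\bvec{x}_i^k=[0,s]^t$ for all $k\ge1$. Since $\gamma-m=1/\gamma$,
\begin{align*}
h_i^k=\sqrt{\gamma^2+s^2},\qquad(\bvec{A}^t\bvec{M}\bvec{b})_i=\sqrt{\gamma^{-2}+s^2}.
\end{align*}
The ratio of these two numbers tends to $\gamma$ as $s\downarrow1$, which proves the claim. For $m=1$ this is the known extremal configuration for one thresholding~\cite{SL,ZL}. The example concerns the error bounds only; we do not claim that~\eqref{eq:cond} is necessary for convergence.

\subsection{Comparison with earlier proofs}
The proof in~\cite{MC} carries the network sums and the gradients through Foucart's support comparison for DiFIGHT, and applies that comparison twice more for MoDiFIGHT. It then uses an irreducibility lemma, the Perron--Frobenius theorem, a lemma on linear recursions, auxiliary random matrices and a Borel--Cantelli criterion. The first part could be shortened by quoting the sharp thresholding bound, but the work then lies in the proof of that bound. Shen and Li~\cite{SL} optimize over a four-block decomposition, and Zhao and Luo~\cite{ZL} solve a quadratic inequality and then maximize a rational function. Here the first part is Lemma~\ref{lem:threshold} and the chain~\eqref{eq:chain}. The two pieces of the error are combined only once, at the end of the iteration, which is also why the constant improves. The second part is the induction~\eqref{eq:rate}.

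Several ingredients are not ours. The comparison $\norm{\bvec{z}_{\Lambda\setminus S}}_2\le\norm{\bvec{z}_{S\setminus\Lambda}}_2$ is the starting point of~\cite{F}, and our bound on $p$ is a close relative of~\cite[Lemma 2.1]{ZL}. Splitting an error along the true support is standard in $\ell_1$ recovery~\cite{CRT}, and the maximum in~\eqref{eq:pyth} is a variant of the top-$2K$ norm used, for example, in~\cite{CM}. Contraction in the maximum norm is the classical tool for distributed iterations~\cite{BT}. What we add is to carry the convex pair $\bvec{e}$ through a whole iteration, so that successive thresholdings compose as a matrix product. We know of no earlier occurrence of this argument or of the constant $1+\sqrt2$ for MoDiFIGHT.

\appendices
\section{Proof of Theorem~\ref{thm:det}}
\label{app:det}
Apply Lemma~\ref{lem:threshold} to~\eqref{eq:update}, then the convexity of $p$ and $q$, and then, for MoDiFIGHT, Lemma~\ref{lem:threshold} again. As $\bvec{J}$ is non-negative,
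\begin{align}
\bvec{e}(\bvec{x}_i^{k+1})
&\preccurlyeq\bvec{J}\bvec{e}\Big(\sum_ja_{ji}\hat{\bvec{\psi}}_j^{k+1}\Big)
\preccurlyeq\bvec{J}\sum_ja_{ji}\bvec{e}(\hat{\bvec{\psi}}_j^{k+1})\nonumber\\
&\preccurlyeq\bvec{J}^m\sum_ja_{ji}\bvec{e}(\bvec{\psi}_j^{k+1}).\label{eq:chain}
\end{align}
These vectors are non-negative, so taking Euclidean norms preserves the inequality. The left side has norm $h_i^{k+1}$ because $\bvec{x}_i^{k+1}$ is $K$-sparse. By $\norm{\bvec{J}^m}_2\le\alpha$ and Lemma~\ref{lem:gradient},
\begin{align}
\label{eq:node}
h_i^{k+1}\le\alpha\sum_ja_{ji}(\omega_jh_j^k+\mu_jb_j),
\end{align}
which is~\eqref{eq:det}.

Put $\bvec{B}=\alpha\bvec{A}^t\bvec{\Omega}$ and $\bvec{c}=\alpha\bvec{A}^t\bvec{M}\bvec{b}$. Since $\sum_ja_{ji}=1$, either condition in~\eqref{eq:cond} gives $\rho:=\norm{\bvec{B}}_\infty<1$, so $\bvec{B}$ is stable. The right side of~\eqref{eq:limit} is the solution $\bvec{u}$ of $\bvec{u}=\bvec{B}\bvec{u}+\bvec{c}$, and~\eqref{eq:det} reads $\bvec{h}^{k+1}-\bvec{u}\preccurlyeq\bvec{B}(\bvec{h}^k-\bvec{u})$. As $\bvec{B}$ is non-negative and $\bvec{B}\bvec{1}\preccurlyeq\rho\bvec{1}$, induction gives
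\begin{align}
\label{eq:rate}
\bvec{0}\preccurlyeq\bvec{h}^k\preccurlyeq\bvec{u}+\rho^k\norm{\bvec{h}^0-\bvec{u}}_\infty\bvec{1}.
\end{align}
Thus $\{\bvec{h}^k\}$ is bounded, so it has a limit point, and every limit point is $\preccurlyeq\bvec{u}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rand}}
\label{app:rand}
If $i\in G_k$ then~\eqref{eq:node} holds, and otherwise $h_i^{k+1}=h_i^k$. The vector $\bvec{h}^k$ is a function of $G_0,\dots,G_{k-1}$, so it takes finitely many values and is independent of $G_k$. Therefore
\begin{align*}
\expect{\bvec{h}^{k+1}}\preccurlyeq(\bvec{I}-\bvec{P})\expect{\bvec{h}^k}+\bvec{P}(\bvec{B}\,\expect{\bvec{h}^k}+\bvec{c}),
\end{align*}
which is~\eqref{eq:rand}. Under~\eqref{eq:cond}, this recursion has the same fixed point $\bvec{u}$, and its matrix $\bvec{I}-\bvec{P}+\bvec{P}\bvec{B}$ is non-negative with row sums at most $\theta=1-(1-\rho)\min_i\pi_i<1$. So~\eqref{eq:rate} holds with $\expect{\bvec{h}^k}$ and $\theta$ in place of $\bvec{h}^k$ and $\rho$, and the claims on limit points follow.

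If all $\nabla f_j(\bvec{x}^\star)$ vanish, then $\bvec{u}=\bvec{0}$, and monotone convergence gives $\expect{\sum_kh_i^k}\le\norm{\bvec{h}^0}_\infty/(1-\theta)$. The series $\sum_kh_i^k$ is therefore finite almost surely, so $h_i^k\to0$ almost surely.\hfill$\square$

\end{document}
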